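\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{\textbf{Stabilizing Linear Delay Systems with a Constant Gain\\ by Timing the Control Updates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which continuous-time linear systems with finitely many constant state delays can be stabilized by applying a constant gain to the last sampled state. The answer is all stabilizable systems, including those that no constant gain stabilizes under continuous updating. We construct a high gain and a periodic, unevenly spaced set of checking times, at which a threshold rule with a small state-dependent part decides whether to update. No history is stored, and the inter-event times have a lower bound independent of the initial function. The same gain works for all sufficiently fine Euler discretizations, with updates at least any prescribed number of steps apart. The results extend to output feedback for detectable systems such that $CB$ has full rank and there is no transmission zero at the origin. An example shows that, for output feedback, neither the condition on $CB$ nor the restriction on the step size can be dropped.
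\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

An event-triggered controller keeps the input of a plant constant until a triggering rule asks for a new sample \cite{Tabuada,Heemels}. The usual design starts from a feedback that is stabilizing when updated continuously, and selects the events so that the sampling error does little harm. Such a controller can sample less often than any periodic implementation of the same feedback \cite{Gleizer}.

For a plant with delays, the starting point of this design is restrictive. A stabilizable linear delay system can be stabilized by a feedback acting on the state history \cite{Olbrot}, or by a dynamic compensator \cite{Kamen}. Both need memory. To avoid storing past states, Zhang, Braverman and Gharesifard \cite{ZBG} considered discrete-time delay systems in which the input depends only on the last sample, and the trigger only on that sample, the current state and the time. They called an event sequence \emph{strongly nontrivial} if updates are always at least two steps apart (see also \cite{Eqtami}). They obtained this property when the loop updated at every step is input-to-state stable, under an inequality involving Lipschitz constants and the size of the initial function. In continuous time, the corresponding difficulty is to exclude accumulation of the event times \cite{ZGB}. Sufficient matrix inequalities for designing a gain together with a trigger are given in \cite{Zhang}; see also \cite{Jonker}. These results leave open how large the class of plants that can be stabilized in this way really is.

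The known general ways around the limitations of a constant gain change the controller. They use generalized hold functions \cite{Kabamba}, periodic gains for infinite-dimensional systems \cite{Tarn}, time-varying gains as in Brockett's problem \cite{Brockett,ArtsteinWeiss}, or time-varying gains with artificial delays \cite{ZhangFridman}. With a constant output gain and continuous updating, even deciding stabilizability of a delay-free plant is NP-hard \cite{Ahmadi}. Sampling is known to stabilize certain unstable loops \cite{Seuret}. We know of no general result in which the gain and the zero-order hold are fixed and the update times alone make up for the missing dynamics.

\textit{Statement of Contributions.} We prove that a continuous-time linear system with finitely many constant state delays can be stabilized by a constant state-feedback gain and a memoryless, time-dependent trigger, with uniformly separated events, if and only if it can be stabilized by any controller at all. For sufficiently fine Euler discretizations of a stabilizable system, we obtain strongly nontrivial stabilization from every initial function. This includes plants for which updating at every step fails with every constant gain. Under two rank conditions, the results hold for output feedback, where they appear to be new even without delays. The stabilizing action comes from the pattern of checking times, and the threshold of \cite{ZBG,ZGB} is used to skip updates within that pattern. This is an existence result: the gain is large, and we do not estimate the resulting sampling rate or transients.

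Section~\ref{Sec2} fixes the notation and recalls the spectral decomposition of delay equations. Section~\ref{Sec3} presents the algorithm and the main theorem. Section~\ref{Sec4} treats discrete time. Section~\ref{Sec5} contains three examples, and Section~\ref{Sec6} lists open questions.

\section{Preliminaries}\label{Sec2}

We write $\mathbb{Z}^+$ for the nonnegative integers and $\|\cdot\|$ for the Euclidean norm and for induced norms. The supremum norm of a continuous function on $[-\tau,0]$ is $\|\cdot\|_\tau$, and $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$. Consider the control system
\begin{equation}\label{sys}
\dot x(t)=\sum_{j=0}^{J}A_jx(t-\tau_j)+Bu(t),\qquad y(t)=Cx(t),\qquad x_0=\varphi,
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^l$, the function $\varphi$ is continuous, $J\ge1$, and $0=\tau_0<\tau_1<\dots<\tau_J=\tau$. State feedback is the case $C=I$. Delay-free systems are included by taking $A_j=0$ for $j\ge1$. The characteristic matrix is
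\[
\Delta(s)=sI-\sum_{j=0}^JA_je^{-s\tau_j}.
\]

\begin{definition}
Let $\gamma\ge0$. System \eqref{sys} is $\gamma$-stabilizable if $\rank\,[\Delta(s)\ \ B]=n$ whenever $\operatorname{Re}s\ge-\gamma$. It is $\gamma$-detectable if $\ker\Delta(s)\cap\ker C=\{0\}$ for the same $s$. For $\gamma=0$ we say stabilizable and detectable.
\end{definition}

We use the following classical result.

\begin{theorem}[see {\cite[Chapter 7]{Hale}}]\label{Th.spec}
Let $S(t)$ be the solution semigroup of \eqref{sys} with $u=0$, and let $\beta\in\R$. Then $\det\Delta$ has finitely many zeros with $\operatorname{Re}s\ge-\beta$. Their real generalized eigenspace $Y$ is finite-dimensional, and $S(t)=e^{Ft}$ on $Y$ for a linear map $F$. With $\pi$ the spectral projection onto $Y$, the following hold.
\begin{itemize}
\item[(i)] There is $M_\beta$ such that $\|S(t)(I-\pi)\|\le M_\beta e^{-\beta t}$ for $t\ge0$.
\item[(ii)] There is a linear map $G:\R^n\to Y$ such that, if $Bu(t)$ is replaced by a locally integrable forcing $f(t)$, then $z(t)=\pi x_t$ satisfies $\dot z=Fz+Gf$.
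\item[(iii)] The eigenvectors of $F$ for an eigenvalue $s$ are the functions $\theta\mapsto e^{s\theta}\xi$ with $0\ne\xi\in\ker\Delta(s)$. If $\ell$ is a left eigenvector for $s$, then $\ell G\ne0$ and $\ell G\Delta(s)=0$.
\end{itemize}
\end{theorem}

In particular, a stabilizable and detectable system is $\gamma$-stabilizable and $\gamma$-detectable for some $\gamma>0$.

\section{Event-Triggered Control Algorithm}\label{Sec3}

We close the loop with a constant gain and a zero-order hold:
\begin{equation}\label{hold}
u(t)=Ky(t_i),\qquad t\in[t_i,t_{i+1}),\qquad t_0=0.
\end{equation}
A \emph{checking set} of period $\Theta$ is a set $\mathcal T=\mathcal T_0+\Theta\mathbb{Z}^+$, where $\mathcal T_0\subset[0,\Theta)$ is finite and contains $0$. Its smallest gap is denoted by $\vartheta$. Given $\sigma\ge0$, $a\ge0$ and $b>0$, the event times are
\begin{equation}\label{rule}
t_{i+1}=\min\left\{t\in\mathcal T \;\middle|\; t>t_i,\ \ \|y(t_i)-y(t)\|>\sigma\|y(t)\|+ae^{-bt}\right\},
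\end{equation}
with $\min\emptyset=\infty$. This is a threshold of the type used in \cite{ZBG,ZGB}. It is tested at prescribed times as in \cite{Heemels}, but these times are unevenly spaced. For every initial function, $t_{i+1}-t_i\ge\vartheta$. The closed loop is called globally asymptotically stable (GAS) if its zero solution is stable and every solution tends to zero.

\begin{assumption}\label{A1}
$\rank CB=\min\{m,l\}$ and
$\rank\begin{bmatrix}\Delta(0)&B\\ C&0\end{bmatrix}=n+\min\{m,l\}$.
\end{assumption}

For $C=I$, this assumption holds as soon as the columns of $B$ are independent, which can be arranged by discarding redundant inputs.

\begin{theorem}\label{Th.main}
Suppose that Assumption~\ref{A1} holds and that \eqref{sys} is $\gamma$-stabilizable and $\gamma$-detectable, where $\gamma>0$. There is a matrix $K_0$ such that, for every sufficiently large $\kappa$, the gain $K=\kappa K_0$ admits a checking set $\mathcal T$ of period $\Theta>\tau$ and constants $\bar\sigma,M>0$ with the following properties.
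\begin{itemize}
\item[1)] If the input is updated at every point of $\mathcal T$, then $\|x_\Theta\|_\tau\le\frac12e^{-\gamma\Theta}\|\varphi\|_\tau$ for all $\varphi$.
\item[2)] If the events are determined by \eqref{rule} with $0\le\sigma\le\bar\sigma$, $a\ge0$ and $b>0$, then the closed loop is GAS, and
\begin{equation}\label{bound}
\|x(t)\|\le M\left(e^{-\gamma t}\|\varphi\|_\tau+ae^{-\min\{\gamma,b\}t}\right),\qquad t\ge0.
\end{equation}
\end{itemize}
\end{theorem}

The idea is as follows. With a high gain, suitably chosen holds make the output overshoot and oscillate rapidly, and the amplitude of this oscillation can store one real number. While the amplitude is of order $1/\kappa$, it accumulates information about the other variables and hardly affects them. A short sequence of holds then multiplies it by $\kappa$. From then on, the mean of the oscillation acts as a control input. Each such operation makes a rank-one correction to the state, and finitely many corrections remove the unstable modes.

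We first put the system in normal form. Suppose $l\ge m$. Consider the following subspaces of $\mathbb{C}^l$: the range of $CB$; the image of $\ker[\Delta(0)\ \ B]$ under $(x,u)\mapsto Cx$; and $C\ker\Delta(s)$, for the finitely many zeros of $\det\Delta$ with $\operatorname{Re}s\ge-\gamma$. By $\gamma$-stabilizability, each has dimension at most $m$. A generic $N\in\R^{m\times l}$ is injective on all of them, so replacing $C$ by $NC$ preserves the hypotheses. If $l<m$, the transposed argument reduces the number of inputs to $l$. We may therefore assume $l=m$ and, after a change of input coordinates, $CB=I$.

Let $\eta=Cx$, and let $\zeta\in\R^{n-m}$ be the coordinates of $x-BCx$ in $\ker C$. Then
\begin{align}
\dot\zeta(t)&=\sum_j\left(A_j^{11}\zeta(t-\tau_j)+A_j^{12}\eta(t-\tau_j)\right),\label{zeta}\\
\dot\eta(t)&=d(t)+u(t),\qquad d(t)=\sum_j\left(A_j^{21}\zeta(t-\tau_j)+A_j^{22}\eta(t-\tau_j)\right).\label{eta}
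\end{align}
In terms of the corresponding blocks of $\Delta$, the hypotheses say that, for $\operatorname{Re}s\ge-\gamma$,
\begin{equation}\label{ranks}
\rank\,[\Delta_{11}(s)\ \ \Delta_{12}(s)]=\rank\begin{bmatrix}\Delta_{11}(s)\\ \Delta_{21}(s)\end{bmatrix}=n-m,\qquad \det\Delta_{11}(0)\ne0.
\end{equation}
A common change of basis for $\eta$ and $u$ preserves this form. In a basis $\ev_1,\dots,\ev_m$ to be chosen below, the feedback will be
\begin{equation}\label{gain}
u(t)=-\kappa D\eta(t_i),\qquad D=\operatorname{diag}(1,2,\dots,m).
\end{equation}

Next we describe the limit behavior that the sampling times will produce. Fix $\delta\in(0,\tau_1/2)$. An \emph{operation} consists of a time $\theta$, a channel $c\in\{1,\dots,m\}$ and two kernels $w,v\in L^1(0,\delta)$. A \emph{program} consists of a final time $\Theta$ and finitely many operations, whose intervals $[\theta,\theta+2\delta]\subset[0,\Theta]$ are at distance at least $2\tau+3$ from each other, from $0$ and from $\Theta$.

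The \emph{ideal response} $(\zeta^\circ,\eta^\circ)$ of a program equals $\varphi$ on $[-\tau,0]$ and satisfies \eqref{zeta}. For $t>0$ we set $\eta^\circ(t)=0$, except in the second half of each operation, where
\begin{equation}\label{ideal}
\eta^\circ(\theta+\delta+s)=v(s)\,\ev_c\int_0^\delta w(s')\,\ev_c^Tr^\circ(\theta+s')\,ds',\qquad 0<s<\delta,
\end{equation}
with $r^\circ(t)=\sum_jA_j^{21}\dot\zeta^\circ(t-\tau_j)$. Forming one number and then applying a waveform proportional to it is the idea behind generalized holds \cite{Kabamba,Tarn}. The first two lemmas adapt that idea to our channels. The third shows that \eqref{gain} can carry it out.

\begin{lemma}\label{L1}
Let $(F,\tilde B,\tilde C)$ be a controllable and observable triple on a finite-dimensional space $U$, with inputs and outputs in $\R^m$. For a basis $\{\ev_c\}$ of $\R^m$ with dual basis $\{\ev_c^*\}$, put
\[
V_c=\spn\{F^k\tilde B\ev_c\mid k\ge0\},\qquad W_c=\spn\{\ev_c^*\tilde CF^k\mid k\ge0\}.
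\]
The basis can be chosen so that
\begin{equation}\label{kill}
(I+\chi_q\ell_q)\cdots(I+\chi_1\ell_1)=0
\end{equation}
for some $q\ge0$, channels $c_k$, vectors $\chi_k\in V_{c_k}$ and functionals $\ell_k\in W_{c_k}$.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m=0$, then $U=\{0\}$. Let $m\ge1$, and let $p$ be the degree of the minimal polynomial of $F$. By minimality of the triple, this polynomial is the least common denominator of $\tilde C(sI-F)^{-1}\tilde B$. Choose $\ev_1$ and $\ev_1^*$ generically, and scale them so that $\ev_1^*\ev_1=1$. Then $\ev_1^*\tilde C(sI-F)^{-1}\tilde B\ev_1$ has degree $p$, so the pairing of $W_1$ with $V_1$ has rank $p$. Both spaces have dimension at most $p$. Hence $U=V_1\oplus W_1^\perp$, and both summands are $F$-invariant.

The projection $\Pi$ onto $W_1^\perp$ along $V_1$ is the product of the maps $I-\chi\ell$, where $(\chi,\ell)$ runs through dual bases of $V_1$ and $W_1$. The triple $(F,\Pi\tilde B,\tilde C)$ on $W_1^\perp$ is controllable and observable. Its outputs lie in $\ker\ev_1^*$, and $\Pi\tilde B\ev_1=0$. It thus remains controllable and observable with inputs and outputs in $\ker\ev_1^*$.

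Induction gives a basis $\ev_2,\dots,\ev_m$ of $\ker\ev_1^*$ and a vanishing product on $W_1^\perp$. Each of its factors is the restriction of a map $\Pi(I+\chi\ell)$ with $\chi\in V_c$ and $\ell\in W_c$ for some $c$. Applying $\Pi$ first, and then these maps, gives \eqref{kill}.
\end{proof}

\begin{lemma}\label{L2}
Under \eqref{ranks}, there are a basis of $\R^m$ and a program such that
\[
\|\zeta^\circ_\Theta\|_\tau\le\tfrac18e^{-\gamma\Theta}\|\varphi\|_\tau\qquad\text{for all }\varphi.
\]
The operator $\varphi\mapsto\zeta^\circ_\Theta$ depends continuously, in norm, on the kernels in $L^1$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{Th.spec} to \eqref{zeta}, regarding the terms in $\eta$ as the forcing. On the space $Y$ associated with a number $\beta\ge\gamma$, define
\[
\tilde B=\sum_je^{-F\tau_j}GA_j^{12},\qquad \tilde C\phi=\sum_jA_j^{21}\phi'(-\tau_j).
\]
Let $U$ be the space $Y$ for $\beta=\gamma$. For eigenvectors in $U$ as in Theorem~\ref{Th.spec}(iii),
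\[
\ell\tilde B=-\ell G\Delta_{12}(s)\ne0,\qquad \tilde C(e^{s\cdot}\xi)=-s\Delta_{21}(s)\xi\ne0,
\]
by \eqref{ranks}. The Hautus test shows that the triple on $U$ is controllable and observable. Fix the basis and the product \eqref{kill} given by Lemma~\ref{L1}.

Put $T_0=2\tau+2\delta$. An operation at time $\theta$ takes $\zeta^\circ_{\theta-\tau}$ to $\zeta^\circ_{\theta+2\delta+\tau}$ by an operator
\[
\mathcal O=S(T_0)+\chi_v\ell_w .
\]
Here $\ell_w$ is the integral in \eqref{ideal}, and $\chi_v$ is the response of \eqref{zeta} from rest to the waveform $v\ev_c$. Substituting \eqref{zeta} into $r^\circ$ shows that $\ell_w$ is a bounded functional. The maps $w\mapsto\ell_w$ and $v\mapsto\chi_v$ are linear and bounded on $L^1$, which proves the continuity assertion.

For $\beta>\gamma$, write $Y=U\oplus U'$, where $U'$ belongs to the eigenvalues with $-\beta\le\operatorname{Re}s<-\gamma$. Theorem~\ref{Th.spec} gives
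\[
\pi\chi_v=\int_0^\delta e^{F(\tau+\delta-s)}\tilde B\ev_c\,v(s)\,ds,\qquad
\ell_w|_Y=\int_0^\delta w(s)\,\ev_c^T\tilde Ce^{F(\tau+s)}\,ds.
\]
These range over all reachable vectors and all observable functionals of channel $c$ on $Y$. The projection of $Y$ onto $U$ along $U'$ is a polynomial in $F$. We can therefore make $\pi\chi_v$ any element of $V_c$, and $\ell_w|_Y$ any element of $W_c$ extended by zero on $U'$. The kernels can be taken to depend linearly on these elements.

Let $T\ge2\tau+3$, $s_k=kT+(k-1)T_0$ and $\Theta=\tau+(q+1)T+qT_0$. Place the $k$th operation at $\theta=s_k+2\tau$ on channel $c_k$, and choose its kernels so that
\[
\pi\mathcal O_k|_Y=e^{F(s_k+T_0)}(I+\chi_k\ell_k)e^{-Fs_k}.
\]
Then $\zeta^\circ_\Theta=\mathcal M\zeta^\circ_\tau$, where
\[
\mathcal M=S(T)\mathcal O_qS(T)\cdots\mathcal O_1S(T).
\]
The prescribed vectors and functionals involve only $F|_U$. Hence each factor of $\mathcal M$, and also $S(T)\pi$, has norm at most $M_\beta'e^{\rho T}$, with $\rho\ge0$ \emph{independent of $\beta$} and $M_\beta'$ independent of $T$.

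If every $S(T)$ in $\mathcal M$ is replaced by $S(T)\pi$, then \eqref{kill} turns the product into $S(\Theta-\tau)\pi'$, where $\pi'$ is the spectral projection onto $U'$. Making the replacements one at a time and using Theorem~\ref{Th.spec}(i), we get
\[
\|\mathcal M\|\le\|S(\Theta-\tau)\pi'\|+M_\beta''e^{(2q\rho-\beta)T}.
\]
Fix $\beta>2q\rho+(q+1)\gamma$. Both terms are then $o(e^{-\gamma\Theta})$ as $T\to\infty$. Since $\|\zeta^\circ_\tau\|_\tau$ is bounded by a fixed multiple of $\|\varphi\|_\tau$, a large $T$ proves the lemma.
\end{proof}

\begin{lemma}\label{L3}
There are real numbers $\lambda_1,\dots,\lambda_m$ with the following property. Consider a program with $\Theta\ge2\tau+3$ in which, for every operation, $e^{\lambda_cs}w(s)$ and $e^{-\lambda_cs}v(s)$ are step functions with nonzero values. Then, for all large $\kappa$, there are update times $0=t_0<t_1<\dots<t_{i(\kappa)}=\Theta_\kappa$, independent of $\varphi$, such that the solutions of \eqref{zeta}, \eqref{eta} and \eqref{gain} satisfy
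\[
\Theta_\kappa\to\Theta,\qquad
\sup_{\|\varphi\|_\tau\le1}\left\|x_{\Theta_\kappa}-(\zeta^\circ_\Theta,0)\right\|_\tau\to0\qquad\text{as }\kappa\to\infty.
\]
\end{lemma}

\begin{proof}
All $O$ and $o$ terms refer to $\kappa\to\infty$ and are uniform for $\|\varphi\|_\tau\le1$. A \emph{hold of size $h$} is an interval between updates of length $h/\kappa$. All sizes used will lie in a fixed compact subset of $(0,\infty)$.

Let $\omega(t)=d(t)-\kappa D\eta(t_i)$ be the right derivative of $\eta$. For a hold $[t_i,t_{i+1})$ of size $h$ and $t$ in this interval,
\begin{align}
\eta(t)&=\big(I-\kappa(t-t_i)D\big)\eta(t_i)+\int_{t_i}^td(s)\,ds,\label{id1}\\
\omega(t)&=\omega(t_i)+\int_{t_i}^t\dot d(s)\,ds,\label{id2}\\
\omega(t_{i+1})&=(I-hD)\omega(t_i)+\int_{t_i}^{t_{i+1}}\big(I-\kappa(t_{i+1}-s)D\big)\dot d(s)\,ds.\label{id3}
\end{align}
The last two identities are used only after time $\tau$, where $d$ is locally Lipschitz. Identity \eqref{id3} follows by inserting \eqref{id2} into $\omega(t_{i+1})-\omega(t_i)=\int\dot d-\kappa D\int\omega$.

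We shall show, stage by stage, that up to the current time
\begin{equation}\label{ind}
x=O(1),\qquad \int_0^t(\eta-\eta^\circ)\,ds=o(1).
\end{equation}
By \eqref{zeta} and Gronwall's inequality, the second estimate implies $\zeta-\zeta^\circ=o(1)$.

\emph{Step 1: blocks and cycles.} Fix a channel $c$. A \emph{block with multiplier $g\ne0$} is a finite sequence of holds whose sizes satisfy
\[
\prod_i(I-h_iD)=g\,\ev_c\ev_c^T.
\]
Products of this kind are familiar from Richardson's iteration \cite{Young}. Every $g\ne0$ is possible. The sizes $1/c'$ with $c'\ne c$ annihilate the other channels and leave a nonzero factor on channel $c$. A further factor $1-ch$ can be any negative number, so one or two more holds give $g$.

For a block with multiplier $1$, put $g_i=1-ch_i$ and $H=\sum_ih_i$, and define
\[
\mu=\sum_i\frac{1-g_i^2}{2c}\prod_{i'<i}g_{i'},\qquad
\nu=\sum_i\frac{1-g_i^2}{2c}\prod_{i'>i}g_{i'},\qquad
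\lambda_c=\frac{(A_0^{22})_{cc}}{H}\sum_i\frac{1-g_i^2}{2cg_i}.
\]
Appending two holds with factors $-z$ and $-1/z$, where $z>0$, preserves the multiplier. It adds $(1-z^2)(1+z^{-1})/(2c)$ to $\mu$ and $(z^2-1)(z^{-1}+z^{-2})/(2c)$ to $\nu$. Taking $z$ large, we obtain a block with multiplier $1$ and $\mu\nu\ne0$. We fix it and call it the \emph{cycle} of channel $c$. This also fixes $\lambda_c$.

Below, a run of identical cycles or holds is stopped at its first endpoint after the nominal finishing time. The resulting offsets are $o(1)$ and do not affect the limits.

\emph{Step 2: idle stages.} Outside the operations, use holds of size $1/m$, so that $\|I-hD\|=1-1/m$. By \eqref{id1}, after $i$ such holds,
\[
\|\eta(t)\|\le(1-1/m)^i\,O(1)+O(\kappa^{-1})\sup_{s\le t}\|x(s)\|.
\]
Together with \eqref{zeta} and Gronwall's inequality, this gives $x=O(1)$. The integral of $\|\eta\|$ over the stage is $O(\kappa^{-1})$, so \eqref{ind} is preserved.

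From one time unit into the stage, $\eta=O(\kappa^{-1})$, and hence $\omega=O(1)$. After $\tau$ further units, $\dot d=O(1)$. After one more unit, \eqref{id2} and \eqref{id3} give $\omega=O(\kappa^{-1})$. Thus, if the stage ends at time $\theta$,
\begin{equation}\label{quiet}
\eta=O(\kappa^{-1})\ \text{ on }[\theta-2\tau,\theta],\qquad \omega=O(\kappa^{-1})\ \text{ on }[\theta-\tau,\theta].
\end{equation}

\emph{Step 3: estimates during an operation.} An operation will consist of $O(\kappa)$ blocks on its channel $c$. Let $P$ be the product of the numbers $\max\{1,|g|\}$ over its blocks completed so far. The choices in Step 4 satisfy $P=O(\kappa)$. Write
\[
\dot d=A_0^{22}\omega+r,\qquad
r(t)=\sum_{j\ge0}A_j^{21}\dot\zeta(t-\tau_j)+\sum_{j\ge1}A_j^{22}\omega(t-\tau_j).
\]
Since $2\delta<\tau_1$, all arguments $t-\tau_j$ with $j\ge1$ lie in the preceding idle stage, where \eqref{quiet} applies.

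Consider a block starting at time $t$, and put $Z=1+\sup_{s\le t}\|\zeta(s)\|$. A star denotes the supremum of the norm over the block. From $\kappa D\eta(t_i)=d(t_i)-\omega(t_i)$, \eqref{zeta}, \eqref{id2} and \eqref{id3}, for large $\kappa$,
\begin{gather*}
\eta^*=O\big((\omega^*+Z^*)/\kappa\big),\qquad \dot\zeta^*+r^*=O(Z^*+\omega^*/\kappa),\\
Z^*\le Z+O(\dot\zeta^*/\kappa),\qquad \omega^*=O\big(\|\omega(t)\|+(\omega^*+r^*)/\kappa\big).
\end{gather*}
Absorb the small terms, and let a plus sign denote the value at the end of the block. With $\alpha=\ev_c^T\omega(t)$, we obtain
\[
Z^+\le Z+O\big(Z/\kappa+\|\omega(t)\|/\kappa^2\big),\qquad
\omega^+=g\alpha\ev_c+O\big((\|\omega(t)\|+Z)/\kappa\big).
\]
It follows that $Z+\|\omega\|/P$ grows by at most a factor $1+O(\kappa^{-1})$ per block. It therefore stays bounded throughout the operation. Consequently,
\begin{equation}\label{block}
x,\,r=O(1),\qquad \omega=O(P),\qquad \eta=O(P/\kappa),\qquad \omega^+=g\alpha\ev_c+O(P/\kappa).
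\end{equation}

By \eqref{quiet} and \eqref{block}, at the start of every block the components of $\omega$ other than $\alpha$ are $O(P/\kappa)$. During the $i$th hold of a cycle we thus have $\omega=g_1\cdots g_{i-1}\alpha\ev_c+O(P/\kappa)$. Insert this into $\dot d$ in \eqref{id3}, and use
\begin{equation}\label{int}
\int_0^{h_i/\kappa}(1-c\kappa s)\,ds=\frac{1-g_i^2}{2c\kappa}.
\end{equation}
Composing the holds of the cycle gives
\begin{equation}\label{euler}
\alpha^+=\alpha+\frac H\kappa\left(\lambda_c\alpha+\frac\nu H\,\ev_c^Tr(t)\right)+O\left(\frac P{\kappa^2}+\frac{\osc r}{\kappa}\right),
\end{equation}
where $\osc r$ is the oscillation of $r$ over the cycle. The cycle lasts $H/\kappa$ time units.

\emph{Step 4: reading, amplifying and writing.} Let $e^{\lambda_cs}w(s)=w_k$ on consecutive intervals $I_1,\dots,I_p$ partitioning $(0,\delta)$, and put $w_{p+1}=\nu e^{\lambda_c\delta}/H$. Run cycles on $\theta+I_k$, followed by one block with multiplier $w_k/w_{k+1}$.

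In this stage $P=O(1)$, so $\eta=O(\kappa^{-1})$ and \eqref{ind} persists. By \eqref{quiet} and \eqref{zeta},
\[
r(t)=\sum_{j,j'}A_j^{21}A_{j'}^{11}\zeta^\circ(t-\tau_j-\tau_{j'})+o(1).
\]
The sum is uniformly Lipschitz and equals $r^\circ(t)$ on $(\theta,\theta+\delta)$. Hence $\osc r=o(1)$. Between the inserted blocks, \eqref{euler} is Euler's scheme for
\[
\dot\alpha=\lambda_c\alpha+(\nu/H)\,\ev_c^Tr^\circ,
\]
with errors whose sum is $o(1)$. The initial value is $O(\kappa^{-1})$. By \eqref{block}, the inserted blocks multiply the contribution of $I_k$ by $w_k/w_{p+1}$ in total. At the end of the stage, therefore,
\[
\alpha=\alpha^\circ+o(1),\qquad \alpha^\circ=\int_0^\delta w(s)\,\ev_c^Tr^\circ(\theta+s)\,ds.
\]

Next apply $\lfloor\log_2\kappa\rfloor$ blocks with multiplier $2$, and one block with multiplier in $[1,2)$, so that the product of the multipliers is $\kappa$. By \eqref{block}, each of them changes $\alpha/P$ by $O(\kappa^{-1})$. Afterwards, $\alpha/\kappa=\alpha^\circ+o(1)$. This stage lasts $O(\kappa^{-1}\log\kappa)$ time units, so it preserves \eqref{ind}.

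Finally, let $e^{-\lambda_cs}v(s)=v_k$ on consecutive intervals $I_1',\dots,I_{p'}'$, and put $v_0=-\mu/(cH)$. On $\theta+\delta+I_k'$, apply one block with multiplier $v_k/v_{k-1}$ and then run cycles. After division by $\kappa$, both the forcing and the error in \eqref{euler} are $O(\kappa^{-2})$. At the start of a cycle at time $t=\theta+\delta+s$, it follows that
\[
\alpha/\kappa=v(s)\alpha^\circ/v_0+o(1).
\]
At the same time,
\[
\eta(t)=\kappa^{-1}D^{-1}\big(d(t)-\omega(t)\big)=-\frac{\alpha}{c\kappa}\,\ev_c+O(\kappa^{-1}).
\]
By \eqref{id1} and \eqref{int}, the mean of $\eta$ over this cycle is
\[
-\frac{\mu}{cH}\,\frac\alpha\kappa\,\ev_c+O(\kappa^{-1})=v(s)\alpha^\circ\ev_c+o(1).
\]
This agrees with \eqref{ideal}, so \eqref{ind} holds to the end of the operation.

The program ends with an idle stage. The conclusion follows from \eqref{ind}, \eqref{quiet} and the uniform Lipschitz bound on $\zeta$ for positive times.
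\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.main}]
Take the basis and the program of Lemma~\ref{L2}. Together with \eqref{gain}, the basis determines $K_0$. The kernels allowed in Lemma~\ref{L3} are dense in $L^1$, so we may use such kernels at the price of replacing $1/8$ by $1/4$. For large $\kappa$, Lemma~\ref{L3} then gives
\[
\|x_{\Theta_\kappa}\|_\tau\le\tfrac12e^{-\gamma\Theta_\kappa}\|\varphi\|_\tau
\]
in the coordinates $(\zeta,\eta)$. Repeat the update times with period $\Theta_\kappa$ to obtain $\mathcal T$. Taking for $\Theta$ a large multiple of $\Theta_\kappa$ absorbs the change of coordinates and proves 1).

Under \eqref{rule}, the value held after any checking time $t$ is $y(t)+e(t)$, where
\[
\|e(t)\|\le\sigma\|y(t)\|+ae^{-bt}.
\]
The solution is thus a solution of the loop in 1) with measurement errors $e$. Let $X_k=\|x_{k\Theta}\|_\tau$, and let $E_k$ be the largest error norm at the checking times in $[k\Theta,(k+1)\Theta)$. By linearity, there is a constant $L$ such that $\|x(t)\|\le L(X_k+E_k)$ on this interval, and
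\[
X_{k+1}\le\tfrac12e^{-\gamma\Theta}X_k+LE_k,\qquad
E_k\le\sigma\|C\|L(X_k+E_k)+ae^{-bk\Theta}.
\]
For small $\sigma$ we get $X_{k+1}\le\frac34e^{-\gamma\Theta}X_k+2Lae^{-bk\Theta}$. Iteration gives \eqref{bound}, and hence attractivity.

For stability we argue as in \cite{ZBG}. Whatever the event times are, Gronwall's inequality gives $\|x(t)\|\le e^{L't}\|\varphi\|_\tau$ for some $L'$. Given $\epsilon>0$, choose $t^*$ so that the right side of \eqref{bound} is below $\epsilon$ for $t\ge t^*$ and $\|\varphi\|_\tau\le1$. Then $\|\varphi\|_\tau<\min\{1,\epsilon e^{-L't^*}\}$ implies $\|x(t)\|<\epsilon$ for all $t\ge0$.
\end{proof}

We can now say exactly which plants can be stabilized by \eqref{hold} and \eqref{rule}.

\begin{corollary}\label{Cor}
Suppose that $C=I$, or that Assumption~\ref{A1} holds. The following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is stabilizable and detectable.
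\item[(ii)] There are a constant gain, a checking set and $\bar\sigma>0$ such that the loop \eqref{sys}--\eqref{rule} is GAS for all $\sigma\in[0,\bar\sigma]$, $a\ge0$ and $b>0$.
\item[(iii)] Some causal controller measuring $y$, with arbitrary memory, drives every solution to zero.
\end{itemize}
For $C=I$, detectability is automatic.
\end{corollary}

\begin{proof}
If $B=0$, then (i) gives (ii) with $K=0$. Otherwise, (i) implies (ii) by Theorem~\ref{Th.main}, after redundant inputs are discarded in the case $C=I$. Clearly (ii) implies (iii).

Let $\operatorname{Re}s\ge0$. If $\psi[\Delta(s)\ \ B]=0$ for a nonzero row $\psi$, then
\[
z(t)=\psi\Big(x(t)+\sum_j\int_{t-\tau_j}^te^{s(t-\tau_j-t')}A_jx(t')\,dt'\Big)
\]
satisfies $\dot z=sz$ for every input, so (iii) fails. If $\Delta(s)\xi=0$ and $C\xi=0$ with $\xi\ne0$, then the real or imaginary part of $e^{st}\xi$ is a free solution that does not tend to zero. Adding it to a solution does not change the output, so (iii) fails again.
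\end{proof}

\section{The Discrete-Time Case}\label{Sec4}

We now turn to discrete-time delay systems, as in \cite{ZBG}, whose increments are small. For a step size $\varepsilon>0$, consider
\begin{equation}\label{dsys}
x(k+1)=x(k)+\varepsilon\Big(\sum_{j=0}^JA_jx\big(k-\lfloor\tau_j/\varepsilon\rfloor\big)+Bu(k)\Big),\qquad y(k)=Cx(k),
\end{equation}
with $u(k)=Ky(k_i)$ for $k_i\le k<k_{i+1}$ and $k_0=0$. The norm $\|\varphi\|$ of the initial function is the largest norm of its values. A checking set is rounded to
\[
\mathcal T^\varepsilon=\{\lfloor t/\varepsilon\rfloor\mid t\in\mathcal T_0\}+\lfloor\Theta/\varepsilon\rfloor\mathbb{Z}^+,
\]
and the events are
\begin{equation}\label{drule}
k_{i+1}=\min\left\{k\in\mathcal T^\varepsilon\;\middle|\;k>k_i,\ \ \|y(k_i)-y(k)\|>\sigma\|y(k)\|+a(1-b)^k\right\}.
\end{equation}

\begin{theorem}\label{Th.disc}
Under the hypotheses of Theorem~\ref{Th.main}, fix a gain and a checking set provided by that theorem. There are $\bar\varepsilon,\bar\sigma,M>0$ such that, for $0<\varepsilon\le\bar\varepsilon$, $0\le\sigma\le\bar\sigma$, $a\ge0$ and $0<b<1$, the loop \eqref{dsys}, \eqref{drule} is GAS. For every initial function,
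\[
\|x(k)\|\le M\left(e^{-\gamma\varepsilon k}\|\varphi\|+a\max\{e^{-\gamma\varepsilon},1-b\}^k\right),\qquad
k_{i+1}-k_i\ge\lfloor\vartheta/\varepsilon\rfloor.
\]
In particular, the event sequence is strongly nontrivial if also $\varepsilon\le\vartheta/2$.
\end{theorem}

\begin{proof}
The bound on the inter-event times follows from the definition of $\mathcal T^\varepsilon$.

Suppose first that the input is updated at every checking time and that $\|\varphi\|\le1$. Let $X$ be the piecewise linear function with $X(\varepsilon k)=x(k)$, extended as a constant to the left end of $[-\tau,0]$. Over the first period, $X$ is bounded, and it is Lipschitz for $t\ge0$, uniformly in $\varepsilon$.

The integral of $X$ between grid points is a trapezoidal sum, which differs from the corresponding left sum only in its two end terms. Rounding a delay moves the limits of integration by at most $\varepsilon$. Each of the finitely many update times also moves by at most $\varepsilon$. Hence, over this period,
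\[
X(t)=X(0)+\int_0^t\Big(\sum_jA_jX(s-\tau_j)+BKC\,X([s])\Big)ds+O(\varepsilon),
\]
where $[s]$ is the last point of $\mathcal T$ not exceeding $s$. This estimate uses only the boundedness of the initial function.

By Gronwall's inequality, $X$ is within $O(\varepsilon)$ of the continuous-time solution with initial function $X_0$. That solution is uniformly Lipschitz on $[0,\Theta]$. By part 1) of Theorem~\ref{Th.main}, for small $\varepsilon$ one period of \eqref{dsys} contracts the norm of the history by at least the factor $\frac23e^{-\gamma\Theta}$.

The constants $L$ in the proof of part 2) can be chosen independently of $\varepsilon$. That proof now applies with $2/3$ in place of $1/2$.
\end{proof}

\begin{remark}
Some dependence of the trigger on time is in general unavoidable. Suppose that $C=I$, that $A_J$ is invertible and that $\varepsilon$ is small. Then $(x(1),x(0))$ takes every value in $\R^{2n}$ as $\varphi$ varies. A rule that depends only on $(x(k),x(k_i))$, and is strongly nontrivial for every $\varphi$, can therefore never fire.
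\end{remark}

\section{Examples}\label{Sec5}

In the first example, skipping updates is necessary for stabilization by a constant gain.

\begin{example}
Let $\tau=\ln2$, $y=x$, and
\[
\dot x_1(t)=2x_1(t)-2x_1(t-\tau)-3x_2(t)+4x_2(t-\tau),\qquad \dot x_2(t)=u(t).
\]
\end{example}

Put $p_1(s)=s-2+2^{1-s}$ and $p_2(s)=2^{2-s}-3$. The continuous feedback $u=K_1x_1+K_2x_2$ gives the characteristic function
\[
p_1(s)(s-K_2)-K_1p_2(s).
\]
It equals $-K_1$ at $s=0$ and $K_1$ at $s=1$. It therefore has a zero in $[0,1]$, and no constant gain is stabilizing.

The same holds for \eqref{dsys} with small $\varepsilon$ and an update at every step. Indeed, looking for solutions proportional to $(1+\varepsilon s)^k$ replaces $2^{-s}$ by $(1+\varepsilon s)^{-\lfloor\tau/\varepsilon\rfloor}$. The zero of $p_1$ at $0$ remains, its simple zero at $1$ moves slightly, and $p_2$ still has opposite signs at these two points.

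On the other hand, a common zero of $p_1$ and $p_2$ would satisfy both $2^{-s}=3/4$ and $s=1/2$, which is impossible. The system is thus $\gamma$-stabilizable for every $\gamma$. With $a=0$, Theorem~\ref{Th.main} yields a constant gain achieving any prescribed decay rate. For small $\varepsilon$, Theorem~\ref{Th.disc} yields stabilization with a strongly nontrivial event sequence.

The second example gives an explicit gain and schedule.

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=u$ and $y=x_2-x_1$.
\end{example}

Continuous feedback $u=Ky$ gives the polynomial $s^2-Ks+K$, which is never Hurwitz. Holding a sample for $h$ time units acts on $(y,x_2)^T$ by
\[
M_h=\begin{bmatrix}1+K(h-h^2/2)&-h\\ Kh&1\end{bmatrix}.
\]
Schur stability requires $\det(I-M_h)=Kh^2>0$, but then $\det M_h=1+Kh+Kh^2/2>1$. So uniform sampling also fails, for every gain and every period.

Now take $K=-32/9$. The matrix $M_{1/4}$ has rank one, with range spanned by $(9,-36)^T$ and kernel $\{8y=9x_2\}$. Moreover,
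\[
M_1M_4\,(9,-36)^T=-\tfrac19(491,10468)^T.
\]
The quadratic $h\mapsto(-8,9)M_h(491,10468)^T$ is positive at $0$ and has a negative leading coefficient. Let $h^*\approx12.76$ be its positive root. Then
\[
M_{1/4}M_{h^*}M_1M_4M_{1/4}=0.
\]
Repeating the inter-update times $1/4,\,4,\,1,\,h^*$ brings every state to zero in finite time.

The last example shows two limits of the results for output feedback.

\begin{example}
Let $\ddot y=u$, with $u(t)=Ky(t_i)$ and arbitrary update times without a finite accumulation point.
\end{example}

This plant is controllable and observable and satisfies the second rank condition of Assumption~\ref{A1}, but $CB=0$. If $K\ge0$, the solution with $y(0)=1$ and $\dot y(0)=0$ satisfies $y\ge1$. If $K<0$, the positive definite function $E=\dot y^2-Ky^2$ satisfies
\[
E(t)-E(t_i)=-K\big(y(t)-y(t_i)\big)^2\ge0,\qquad t\in[t_i,t_{i+1}].
\]
No gain and no trigger can stabilize it, so the condition on $CB$ cannot be dropped.

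At integer times, the same plant is system \eqref{dsys} with $\varepsilon=1$, no delayed terms, and
\[
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
These matrices satisfy all hypotheses of Theorem~\ref{Th.main}. Hence the restriction on $\varepsilon$ in Theorem~\ref{Th.disc} cannot be dropped either.

\section{Conclusions}\label{Sec6}

For continuous-time linear systems with finitely many constant state delays, a constant gain on the last sampled state, together with a memoryless time-dependent trigger, stabilizes exactly the plants that controllers with arbitrary memory can stabilize. The events are uniformly separated. The design carries over to sufficiently fine Euler discretizations and, under two rank conditions, to output feedback.

Questions that remain open include:
\begin{itemize}
\item Finding the largest minimum inter-event time attainable for a given plant, and the associated robustness margins;
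\item Deciding when a time-independent trigger suffices in continuous time;
\item Characterizing the plants of higher relative degree, and the discrete-time plants with large increments, that a constant gain can stabilize under some trigger.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ahmadi} A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

\bibitem{ArtsteinWeiss} Z. Artstein, G. Weiss, State nullification by memoryless output feedback, Math. Control Signals Systems 17 (2005) 38--56.

\bibitem{Brockett} R. W. Brockett, A stabilization problem, in: Open Problems in Mathematical Systems and Control Theory, Springer, 1999, pp. 75--78.

\bibitem{Eqtami} A. Eqtami, D. V. Dimarogonas, K. J. Kyriakopoulos, Event-triggered control for discrete-time systems, in: Proc. American Control Conference, 2010, pp. 4719--4724.

\bibitem{Gleizer} G. de A. Gleizer, M. Mazo Jr., Chaos and order in event-triggered control, arXiv:2201.04462, 2022.

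\bibitem{Hale} J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

\bibitem{Heemels} W. P. M. H. Heemels, M. C. F. Donkers, A. R. Teel, Periodic event-triggered control for linear systems, IEEE Trans. Automat. Control 58 (2013) 847--861.

\bibitem{Jonker} L. Jonker, K. Zhang, Comment on ``Event-triggered stabilization of linear time-delay systems via Halanay-type inequality'', arXiv:2608.30885, 2026.

\bibitem{Kabamba} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, IEEE Trans. Automat. Control 32 (1987) 772--783.

\bibitem{Kamen} E. W. Kamen, P. P. Khargonekar, A. Tannenbaum, Stabilization of time-delay systems using finite-dimensional compensators, IEEE Trans. Automat. Control 30 (1985) 75--78.

\bibitem{Olbrot} A. W. Olbrot, Stabilizability, detectability, and spectrum assignment for linear autonomous systems with general time delays, IEEE Trans. Automat. Control 23 (1978) 887--890.

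\bibitem{Seuret} A. Seuret, A novel stability analysis of linear systems under asynchronous samplings, Automatica 48 (2012) 177--182.

\bibitem{Tabuada} P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, IEEE Trans. Automat. Control 52 (2007) 1680--1685.

\bibitem{Tarn} T. J. Tarn, J. R. Zavgren, X. Zeng, Stabilization of infinite-dimensional systems with periodic feedback gains and sampled output, Automatica 24 (1988) 95--99.

\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243--255.

\bibitem{Zhang} K. Zhang, Event-triggered stabilization of linear time-delay systems via Halanay-type inequality, arXiv:2308.08105, 2023.

\bibitem{ZBG} K. Zhang, E. Braverman, B. Gharesifard, Event-triggered control for discrete-time delay systems, arXiv:2209.07560, 2022.

\bibitem{ZGB} K. Zhang, B. Gharesifard, E. Braverman, Event-triggered control for nonlinear time-delay systems, arXiv:2206.03640, 2022.

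\bibitem{ZhangFridman} K.-K. Zhang, E. Fridman, Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems, arXiv:2610.38417, 2026.

\end{thebibliography}

\end{document}
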